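# When does the abstract proximal operator determine the function?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The abstract proximal operator of Bednarczuk, Lorenz and Tran collects the proximal points of a function for all stepsizes, without recording which stepsize produced which point. We ask how much of the function can be recovered from it. For lower semicontinuous functions bounded below on a Hilbert space, we characterize the pairs with the same operator and the functions that are determined up to a positive affine map. The deciding property is whether proximal points skip function values. Among analytic functions, a generic polynomial bounded below is determined if and only if it is nonconvex, and a function with a discrete set of at least two minimizers is determined unless it has a reflection symmetry.

## 1 Introduction

The purpose of this paper is to find out what the abstract proximal operator of [1] remembers about its function.

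Let $X$ be a Hilbert space, and let $\Phi_{lsc}^{\mathbb R}$ be the class of functions $-a\|\cdot\|^2+\langle u,\cdot\rangle+c$ with $a,c\in\mathbb R$ and $u\in X$. The subdifferential $\partial_{lsc}^{\mathbb R}f(y)$ consists of those $\phi\in\Phi_{lsc}^{\mathbb R}$ for which $y$ minimizes $f-\phi$. With $J_\gamma=\partial_{lsc}^{\mathbb R}(\frac1{2\gamma}\|\cdot\|^2)$, the $\Phi_{lsc}^{\mathbb R}$-proximal operator is $(J_\gamma+\partial_{lsc}^{\mathbb R}f)^{-1}J_\gamma$. By [1, Theorem 3.4], it does not depend on $\gamma$, and its value at $x$ is

$$
P_f(x)=\bigcup_{\alpha\ge0}\ \operatorname*{argmin}_{y\in X}\big\{f(y)+\alpha\|y-x\|^2\big\}. \tag{1}
$$

This is the regularization path of $x$ with the parameter erased. The functions $\lambda f+\mu$, $\lambda>0$, all have the same operator. Sometimes much more is lost: every power $\|\cdot\|^q$ with $q\ge1$ gives $\{tx:0\le t<1\}$. We ask when nothing is lost except $\lambda$ and $\mu$.

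The answer requires no smoothness or convexity. For a lower semicontinuous $f:\mathbb R^d\to\mathbb R$ that is bounded below, Theorem 4.1 reads as follows.

> Among lower semicontinuous functions bounded below, $P_f$ determines $f$ up to a positive affine map if and only if $\{f>\inf f\}$ is connected and, for every $r>\inf f$, each component of $\{f>r\}$ contains a point $x$ with $r\notin f(P_f(x))$.

Thus the jumps of nonconvex regularization paths carry the information that is missing in the convex case. For example, in dimension at least two, the $\ell^1$-norm and its multiples are the only separable, strictly increasing, concave sparsity penalties that are not determined.

### 1.1 Background and state of the art

Moreau [10] proved that the classical proximal map determines a convex function up to a constant. Vilches [15] showed that the distance of the proximal point to a fixed point of the domain already suffices. Related theorems recover a function from its subgradients of minimal norm [11], or from its metric slope and critical values [4].

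For a nonconvex function, the proximal map at one stepsize sees only the proximal hull [13, Chapter 1]. Gribonval and Nikolova [6] characterized the selections of such maps and recovered the function on polygonally connected subsets of the range. Bednarczuk and Tran [2] extended this work to abstract convexity, including the selections of the operator (1). The integration arguments in [2, 6] compare two functions through a common subgradient, which amounts to using the same weight $\alpha$ for both. The equality $P_f=P_g$ allows different weights at every pair $(x,y)$. To our knowledge, this uniqueness problem has not been studied.

Our method borrows from consumer theory. Mas-Colell [9] showed that demand determines preferences under a Lipschitz-type condition, and Debreu [5] described the concave utilities representing a given preference. We use chains of small compensated steps, as in Houthakker [8]. We also use the principle of von Neumann and Morgenstern [16] that an ordering of lotteries fixes a utility up to an affine map. The new observation is that the jumps of $P_f$ supply such lotteries, although (1) involves no randomization.

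### 1.2 Notation

Throughout, $X$ is a real Hilbert space, and $\mathcal F$ is the set of lower semicontinuous (lsc) functions $f:X\to[0,+\infty]$ with $\inf f=0$. Up to additive constants, these are all the proper lsc functions that are bounded below. They are $\Phi_{lsc}^{\mathbb R}$-convex by [14, Proposition 6.3].

For $f\in\mathcal F$ we put
$$
D=\overline{\operatorname{dom}f},\qquad \delta(x)=\operatorname{dist}^2(x,D),\qquad S=\{f=0\}.
$$
The set $S$ may be empty, and so may the set $\operatorname{Proj}_D(x)$ of points of $D$ nearest to $x$. For $\alpha\ge0$, let
$$
M_\alpha f(x)=\inf_{y\in X}\big\{f(y)+\alpha\|y-x\|^2\big\},
$$
and let $P_f^\alpha(x)$ be the set of minimizers. The function $\sqrt{M_\alpha f}$ is $\sqrt\alpha$-Lipschitz, being an infimum of such functions. Components are connected components, and the empty set counts as connected.

### 1.3 Outline

Section 2 attaches a convex function of one variable to each path and defines skipped levels. Section 3 characterizes the pairs of functions with the same operator, and Section 4 derives the determination criterion. Analytic functions are treated in Section 5, and Section 6 contains examples.

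## 2 $\Phi_{lsc}^{\mathbb R}$-Proximal Profiles and Skipped Levels

Formula (1) is stated in [1] for $x\in\operatorname{dom}f$, but it holds for every $x$. Indeed, up to constants, $J_\gamma(x)$ consists of the functions $\frac1{2\gamma}\|\cdot\|^2-\alpha\|\cdot-x\|^2$ with $\alpha\ge0$. Hence $y$ is an abstract proximal point of $x$ exactly when it minimizes $f+\alpha\|\cdot-x\|^2-\alpha'\|\cdot-y\|^2$ for some $\alpha,\alpha'\ge0$. One may then take $\alpha'=0$.

In infinite dimensions proximal points need not exist. The following standard fact is enough for us.

**Lemma 2.1.** *For $f\in\mathcal F$, the set $G_f=\{x:P_f^\alpha(x)\ne\emptyset\text{ for all rational }\alpha>0\}$ is residual in $X$.*

*Proof.* The conjugate of $F=\frac1{2\alpha}f+\frac12\|\cdot\|^2$ is $F^*=\frac12\|\cdot\|^2-\frac1{2\alpha}M_\alpha f$. It is convex and continuous, hence Fréchet differentiable on a dense $G_\delta$ set [12].

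Let $x$ be a point of differentiability. A minimizing sequence for $M_\alpha f(x)$ consists of $\varepsilon_k$-subgradients of $F^*$ at $x$, with $\varepsilon_k\to0$. It therefore converges in norm to $\nabla F^*(x)$, and the limit lies in $P_f^\alpha(x)$ because $f$ is lsc. Now intersect over rational $\alpha$. ∎

**Definition 2.2.** The *profile* of $f\in\mathcal F$ at $x\in X$ is
$$
V_f(x,c)=\sup_{\alpha\ge0}\big\{M_\alpha f(x)-\alpha c\big\},\qquad c\ge\delta(x).
$$
We write $\hat f(x)=V_f(x,\delta(x))$.

The profile is the Lagrangian dual value of minimizing $f(y)$ subject to $\|y-x\|^2\le c$.

**Lemma 2.3.** *Let $f\in\mathcal F$, $x\in X$ and $y\in D$.*

*(i) We have $V_f(x,\|y-x\|^2)\le f(y)$. The map $V_f(x,\cdot):[\delta(x),\infty)\to[0,+\infty]$ is convex, nonincreasing and continuous. It is finite on $(\delta(x),\infty)$, tends to $0$ at infinity, and is strictly decreasing where it is positive.*

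*(ii) On $\{(x,c):c>\delta(x)\}$ the function $V_f$ is continuous, the supremum is attained, and the maximizers $\alpha$ are locally bounded.*

*(iii) Let $c=\|y-x\|^2$. Then $y\in P_f^\alpha(x)$ if and only if $f(y)=V_f(x,c)$ and $-\alpha$ is a subgradient of $V_f(x,\cdot)$ at $c$. In particular, if $c>\delta(x)$, then $y\in P_f(x)$ if and only if $f(y)=V_f(x,c)$.*

*(iv) The function $\hat f$ is lsc, equals $f$ on $D$, and satisfies*
$$
\hat f(x)=\lim_{\varepsilon\downarrow0}\ \inf\{f(w):\|w-x\|^2\le\delta(x)+\varepsilon\}.
$$

*(v) We have $\hat f\ge V_f(x,\|y-x\|^2)$ on the segment $[x,y]$.*

*Proof.* (i) The inequality follows from the definition of $M_\alpha f$. The profile is a supremum of nonincreasing affine functions, one of which is zero. Hence it is convex, lsc, nonincreasing and nonnegative. By the inequality, it is finite on $(\delta(x),\infty)$ and tends to $\inf f=0$. The remaining claims follow from these properties.

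(ii) Near a given pair $(x,c)$ we have $\|z-x\|^2\le c-\eta$ for some fixed $z\in\operatorname{dom}f$ and $\eta>0$. Then $M_\alpha f(x)-\alpha c\le f(z)-\alpha\eta$, so only $\alpha\le f(z)/\eta$ matter. For these $\alpha$, the expression is upper semicontinuous in $\alpha$ and locally equi-Lipschitz in $(x,c)$.

(iii) If $y\in P_f^\alpha(x)$, then for all $c'\ge\delta(x)$,
$$
V_f(x,c')\ge M_\alpha f(x)-\alpha c'=f(y)-\alpha(c'-c).
$$
Together with (i), this gives both conditions. Conversely, the two conditions and (i) give $f(w)\ge f(y)-\alpha(\|w-x\|^2-c)$ for all $w\in D$.

(iv) The function $\hat f=\sup_\alpha(M_\alpha f-\alpha\delta)$ is lsc. By (i), the limit is at least $\hat f(x)$. Conversely, if $f(w)\ge t$ whenever $\|w-x\|^2\le\delta(x)+\varepsilon$, then $M_\alpha f(x)-\alpha\delta(x)\ge\min\{t,\alpha\varepsilon\}$, so $\hat f(x)\ge t$. On $D$ the limit equals $f$ by lower semicontinuity.

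(v) Let $z=y+t(x-y)$ with $0<t\le1$. Expanding the squares gives
$$
\tfrac1t\big(\|w-z\|^2-\|y-z\|^2\big)\ge\|w-x\|^2-\|y-x\|^2\qquad(w\in X).
$$
Therefore
$$
M_{\alpha/t}f(z)-\tfrac\alpha t\|y-z\|^2\ge M_\alpha f(x)-\alpha\|y-x\|^2 .
$$
Taking suprema, we get $\hat f(z)\ge V_f(z,\|y-z\|^2)\ge V_f(x,\|y-x\|^2)$. For $z=y$, use (i) and (iv). ∎

For $0<r<\hat f(x)$, let $c_f(x,r)>\delta(x)$ be the unique solution of $V_f(x,c)=r$. By (i) and (ii), it depends continuously on $(x,r)$.

Let $A(x)$ be the closure of $\{\|y-x\|^2:y\in P_f(x)\}$. This set depends only on the operator.

**Lemma 2.4.** *Let $f\in\mathcal F$ and $x\in G_f$. Then $\min A(x)=\delta(x)$. The profile $V_f(x,\cdot)$ is affine on each component of $(\delta(x),\infty)\setminus A(x)$, and it vanishes on the unbounded component if there is one. Moreover, $P_f$ determines the sets $D$ and $S$.*

*Proof.* For rational $\alpha>0$, take $y_\alpha\in P_f^\alpha(x)$ and put $c_\alpha=\|y_\alpha-x\|^2$. For each $z\in\operatorname{dom}f$ we have $c_\alpha\le\|z-x\|^2+f(z)/\alpha$. Hence $c_\alpha\to\delta(x)$ as $\alpha\to\infty$.

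Suppose that the profile is not affine on an open interval $I$. Then some negative rational $-\alpha$ lies strictly between its derivatives at two points of $I$. Lemma 2.3(iii) gives $c_\alpha\in I$, so $I$ meets $A(x)$. On an unbounded component the profile is affine and tends to zero, so it vanishes.

The distance functions of $D$ and of the range of $P_f$ agree on the dense set $G_f$. Thus $D$ is the closure of that range. Finally, $y\in P_f(z)$ implies $f(y)\le f(z)$, while $S=P_f^0(z)$ for every $z$. Hence $S=\bigcap_zP_f(z)$. ∎

**Definition 2.5.** A level $r\in(0,\hat f(x))$ is *skipped at $x$* if there is $\varepsilon>0$ such that $|f(y)-r|\ge\varepsilon$ whenever $\|x'-x\|<\varepsilon$ and $y\in P_f(x')$.

If $r\in(0,\hat f(x))$ is not skipped at $x$, then by Lemma 2.3(iii) there are sequences with
$$
x_k\to x,\qquad y_k\in P_f(x_k),\qquad f(y_k)\to r,\qquad \|y_k-x_k\|^2=c_f(x_k,f(y_k))\to c_f(x,r). \tag{2}
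$$

**Lemma 2.6.** *Let $X=\mathbb R^d$ and $f\in\mathcal F$.*

*(i) A level $r\in(0,\hat f(x))$ is skipped at $x$ if and only if $r\notin f(P_f(x))$.*

*(ii) If $a,b\in P_f^\alpha(x)$, $f(a)<r<f(b)$ and $r\notin f(P_f^\alpha(x))$, then $r$ is skipped at $x$.*

*Proof.* (i) One direction is immediate. If $r$ is not skipped, let $y$ be a cluster point of the sequence $(y_k)$ in (2). Then $\|y-x\|^2=c_f(x,r)$ and $f(y)\le r$. Lemma 2.3(i) and (iii) give $f(y)=r$ and $y\in P_f(x)$.

(ii) The number $-\alpha$ is a subgradient of the profile at $\|a-x\|^2$ and at $\|b-x\|^2$. It is therefore a subgradient at the intermediate point $c_f(x,r)$. Any $y\in P_f(x)$ with $f(y)=r$ would thus belong to $P_f^\alpha(x)$. ∎

## 3 Functions with the Same $\Phi_{lsc}^{\mathbb R}$-Proximal Operator

### 3.1 Auxiliary Results

In this subsection $f,g\in\mathcal F$ and $P_f=P_g$. By Lemma 2.4, the two functions share $D$, $\delta$, $S$ and the sets $A(x)$.

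The next proposition is the central step. When a path jumps over the level $r$, we mix the two ends of the jump so that the mean value of $f$ is $r$. We then show that the mean value of $g$ cannot change as $x$ moves.

**Proposition 3.1.** *For every $r>0$, the function $\rho(x)=V_g(x,c_f(x,r))$ is locally constant on the open set $\{\hat f>r\}$.*

*Proof.* Write $c(x)=c_f(x,r)$. By Lemma 2.3(ii), $\rho$ is continuous. Each point of $\{\hat f>r\}$ has an open ball $B$ around it, contained in this set, on which $c$ is bounded and the maximizers defining $V_g(x,c(x))$ are at most some $b$. Put $G=B\cap G_f\cap G_g$, a dense subset of $B$.

*Mixtures.* Let $x\in G$. Since $V_f(x,c(x))>0$, Lemma 2.4 shows that $A(x)$ has a largest element $c^-\le c(x)$ and a smallest element $c^+\ge c(x)$. Both profiles are finite and affine on $[c^-,c^+]$.

Write $c(x)=tc^-+(1-t)c^+$ with $t\in[0,1]$, and choose $y_k^\pm\in P_f(x)=P_g(x)$ with $\|y_k^\pm-x\|^2\to c^\pm$. By Lemma 2.3(iii),
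$$
tf(y_k^-)+(1-t)f(y_k^+)\to r,\qquad tg(y_k^-)+(1-t)g(y_k^+)\to\rho(x).
$$
Along a subsequence, $ty_k^-+(1-t)y_k^+$ converges weakly to some $m_x$ with $\|m_x-x\|^2\le c(x)$. In particular, $\|m_x\|\le K$ for a constant $K$ independent of $x\in G$. For every $z\in X$,
$$
t\|y_k^--z\|^2+(1-t)\|y_k^+-z\|^2\ \to\ q_x(z):=c(x)+\|z\|^2-\|x\|^2-2\langle m_x,z-x\rangle .
$$
Hence $q_x(z)\ge\delta(z)$, and for all $\alpha\ge0$,
$$
M_\alpha f(z)\le r+\alpha q_x(z),\qquad M_\alpha g(z)\le\rho(x)+\alpha q_x(z). \tag{3}
$$

*Comparison of two points.* Let $x,z\in G$. The first inequality in (3) gives $V_f(z,q_x(z))\le r$, so $q_x(z)\ge c(z)$. In the same way, $q_z(x)\ge c(x)$. Apply the second inequality with a maximizer $\alpha\le b$ for $V_g(z,c(z))$. This gives
$$
\begin{aligned}
\rho(z)-\rho(x)&\le b\,[q_x(z)-c(z)]\\
&\le b\,[q_x(z)-c(z)+q_z(x)-c(x)]
=2b\,\langle m_z-m_x,z-x\rangle .
\end{aligned} \tag{4}
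$$

*Summation.* Choose $x_0=x,x_1,\dots,x_N=z$ in $G$, with $x_i$ within $N^{-2}$ of $x+\frac iN(z-x)$. When we add (4) over consecutive pairs, the vectors $m_{x_i}$ telescope up to a small error:
$$
\rho(z)-\rho(x)\le\frac{2b}N\langle m_z-m_x,z-x\rangle+\frac{8bK}N .
$$
Let $N\to\infty$, and then exchange $x$ and $z$. Thus $\rho$ is constant on $G$, and by continuity on $B$. ∎

**Lemma 3.2.** *We have $V_f(x,c)=0$ if and only if $V_g(x,c)=0$.*

*Proof.* By symmetry it suffices to exclude $V_f(\bar x,\bar c)=0<V_g(\bar x,\bar c)$. Assume this, and choose $c>\bar c$ with $V_g(\bar x,c)>0$. For all $\alpha$ we have $M_\alpha f(\bar x)\le\alpha\bar c$, and hence
$$
\sqrt{M_\alpha f(x)}\le\sqrt\alpha\,\big(\sqrt{\bar c}+\|x-\bar x\|\big).
$$
Thus $V_f(x,c)=0<V_g(x,c)$ for all $x$ in an open neighbourhood $U$ of $\bar x$.

Every $x\in U\cap G_f$ has $\hat f(x)>0$. Otherwise a point of $P_f^1(x)$ would belong to $S\cap\operatorname{Proj}_D(x)$, forcing $\hat g(x)=0$. We can therefore choose an open ball $B\subset U$ with $\inf_B\hat f>0$.

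For $x\in B$, let $c_0(x)\in(\delta(x),c]$ be the first zero of $V_f(x,\cdot)$. Letting $r\downarrow0$ in Proposition 3.1, we see that $V_g(x,c_0(x))$ equals a constant $\rho>0$ on $B$.

Put $h=\max\{g-\rho,0\}\in\mathcal F$. Fix $x\in B\cap G_f\cap G_h$ and write $c_0=c_0(x)$. The profile of $f$ is not affine near $c_0$, so $c_0\in A(x)$. Hence there are $y_k\in P_g(x)$ with $\|y_k-x\|^2\to c_0$ and $g(y_k)\to\rho$. It follows that $M_\alpha h(x)\le\alpha c_0$ for all $\alpha$.

Let $-\beta<0$ be a subgradient of $V_g(x,\cdot)$ at $c_0$. Take a rational $\alpha\in(0,\beta)$ and $y\in P_h^\alpha(x)$. With $\tau=c_0-\|y-x\|^2$, we have
$$
\beta\tau\le g(y)-\rho\le h(y)\le\alpha\tau .
$$
Since $h(y)\ge0$, this forces $\tau=0$ and $g(y)=\rho$. Hence $y\in P_g(x)=P_f(x)$, and $f(y)=V_f(x,c_0)=0$. But then $y\in S$, which contradicts $g(y)>0$. ∎

### 3.2 Characterization

**Theorem 3.3.** *Let $f,g\in\mathcal F$. Then $P_f=P_g$ if and only if $\overline{\operatorname{dom}g}=D$ and there are increasing homeomorphisms*
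$$
\theta_x:[0,\hat f(x)]\to[0,\hat g(x)],\qquad x\in X,
$$
*with the following properties.*

*(a) For every $r>0$, the map $x\mapsto\theta_x(r)$ is constant on each component of $\{\hat f>r\}$.*

*(b) The function $\theta_x$ is affine near every level that $f$ skips at $x$.*

*(c) The function $\theta_x\circ V_f(x,\cdot)$ is convex.*

*(d) If $f(y)=\hat f(x)$ for some $y\in\operatorname{Proj}_D(x)$, then $\theta_x\circ V_f(x,\cdot)$ is subdifferentiable at $\delta(x)$ if and only if $V_f(x,\cdot)$ is.*

Note that $g(x)=\theta_x(f(x))$ on $D$. If all the sets $\{\hat f>r\}$ are connected, (a) says that $g=\theta\circ f$ on $D$ for a single function $\theta$. Condition (d) is automatic when $\theta_x$ is bi-Lipschitz on $[0,\hat f(x))$.

*Proof.* Suppose that $P_f=P_g$. By Lemmas 2.3(i) and 3.2, the formula
$$
\theta_x(V_f(x,c))=V_g(x,c)
$$
defines an increasing homeomorphism between the stated intervals. It satisfies (c), and Proposition 3.1 gives (a).

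To prove (b), let $r$ be skipped at $x$. Take $\varepsilon<r$ in Definition 2.5 so small that $\hat f>r+\varepsilon$ on the open $\varepsilon$-ball around $x$. Choose $x'\in G_f\cap G_g$ in this ball. The interval $(c_f(x',r+\varepsilon),c_f(x',r-\varepsilon))$ misses $A(x')$, so both profiles at $x'$ are affine there. Thus $\theta_{x'}$ is affine on $(r-\varepsilon,r+\varepsilon)$, where it equals $\theta_x$ by (a).

Now assume only that the domains have the same closure and that homeomorphisms satisfying (a)–(c) are given. We show that $P_f=P_g$ is then equivalent to (d), which will finish both directions. Put $W(x,c)=\theta_x(V_f(x,c))$.

*Step 1.* We claim that, for $y\in D$,
$$
g(y)\ge W(x,\|y-x\|^2),\quad\text{with equality if and only if } f(y)=V_f(x,\|y-x\|^2). \tag{5}
$$
Let $r=V_f(x,\|y-x\|^2)$. By Lemma 2.3(v), the points $x$ and $y$ lie in one component of $\{\hat f>t\}$ for each $t<r$. Hence $\theta_x=\theta_y$ on $[0,r]$. Therefore
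$$
g(y)=\theta_y(f(y))\ge\theta_y(r)=\theta_x(r),
$$
with equality exactly when $f(y)=r$.

*Step 2.* We prove that $V_g=W$. This is clear if $c=\delta(x)$ or $\hat f(x)=0$. On the remaining pairs $(x,c)$, both functions are finite and jointly continuous. For $W$ this follows from (a), since $V_f(x,c)<\hat f(x)$.

At such a pair, let $-\beta\le0$ be a subgradient of $W(x,\cdot)$ at $c$. By (5), $M_\beta g(x)-\beta c\ge W(x,c)$. Thus $V_g\ge W$.

For the reverse inequality we may assume, by continuity, that $x\in G_f$. Suppose that $I$ is a component of $\{c:V_g(x,c)>W(x,c)\}$. By (5) and Lemma 2.3(i) and (iii), $I$ misses $A(x)$. Hence $V_f(x,\cdot)$ is affine on $I$. It is also positive on $I$: its first zero, if any, belongs to $A(x)$, so $V_g$ and $W$ both vanish from there on. In particular, $I$ is bounded.

For $c\in I$, the level $r=V_f(x,c)$ is skipped at $x$. Otherwise, along the sequences (2),
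$$
V_g(x_k,\|y_k-x_k\|^2)\le g(y_k)=W(x_k,\|y_k-x_k\|^2),
$$
and the limit would give $V_g(x,c)\le W(x,c)$. By (b), $W(x,\cdot)$ is therefore affine on $I$. It agrees with the convex function $V_g(x,\cdot)$ at both endpoints. Hence $V_g\le W$ on $I$, a contradiction.

*Step 3.* By (5) and Step 2, the equalities $f(y)=V_f(x,\|y-x\|^2)$ and $g(y)=V_g(x,\|y-x\|^2)$ are equivalent. Lemma 2.3(iii) shows that $P_f(x)$ and $P_g(x)$ have the same points outside $\operatorname{Proj}_D(x)$. By the same lemma, they have the same points inside this set exactly when (d) holds. ∎

## 4 Determination by the $\Phi_{lsc}^{\mathbb R}$-Proximal Operator

We call $f\in\mathcal F$ *determined* if every $g\in\mathcal F$ with $P_g=P_f$ is a positive multiple of $f$.

**Theorem 4.1.** *A function $f\in\mathcal F$ is determined if and only if both of the following hold.*

*(i) The set $\{\hat f>0\}$ is connected.*

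*(ii) For every $r>0$, each component of $\{\hat f>r\}$ contains a point at which $r$ is skipped.*

*Proof.* Assume (i) and (ii), let $P_g=P_f$, and take $\theta_x$ from Theorem 3.3. Given $0<r<\hat f(x)$, join $x$ by a path in $\{\hat f>r\}$ to a point $x'$ at which $r$ is skipped. The lsc function $\hat f$ attains its minimum on this path, and that minimum exceeds $r$. By (a), $\theta_x=\theta_{x'}$ near $r$, so by (b) the function $\theta_x$ is affine near $r$.

Since $r$ was arbitrary, $\theta_x(t)=\lambda(x)t$ with $\lambda(x)>0$. By (a), $\lambda$ is locally constant on $\{\hat f>0\}$, and by (i) it is constant. Thus $\hat g=\lambda\hat f$, and consequently $g=\lambda f$.

Suppose now that one of the conditions fails. If (ii) fails, choose $r>0$ and a component $\Omega$ of $\{\hat f>r\}$ in which $r$ is nowhere skipped. If (i) fails, let $r=0$ and let $\Omega$ be any component of $\{\hat f>0\}$. Define
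$$
g=\begin{cases}2f-r&\text{on }\Omega,\\ f&\text{elsewhere},\end{cases}
\qquad
\theta_x(t)=\begin{cases}\max\{t,2t-r\}&\text{if }x\in\Omega,\\ t&\text{otherwise}.\end{cases}
$$
Since $\Omega$ is open and $f\le g\le2f$, we have $g\in\mathcal F$ and $\operatorname{dom}g=\operatorname{dom}f$.

We check that $\hat g(x)=\theta_x(\hat f(x))$, using Lemma 2.3(iv). If $\hat f(x)\le r$, this follows from $f\le g\le\max\{f,2f-r\}$. If $\hat f(x)>r$, consider $y\in D$ with $\|y-x\|^2$ close to $\delta(x)$. By Lemma 2.3(v), such $y$ lie in the component of $\{\hat f>r\}$ that contains $x$. Hence $g(y)=\theta_x(f(y))$, and the claim follows.

Conditions (a) and (b) hold by the choice of $r$ and $\Omega$. Conditions (c) and (d) hold because each $\theta_x$ is convex, increasing and bi-Lipschitz. Therefore $P_g=P_f$.

If $g$ were equal to $\lambda f$, the identity $V_g=\theta_x\circ V_f$ would give $\theta_x(t)=\lambda t$ for all $x$ and all $t\le\hat f(x)$. This is false in both cases. ∎

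**Corollary 4.2.** *A convex function $f\in\mathcal F$ skips no level. It is determined if and only if it is an indicator function.*

*Proof.* Let $0<r<\hat f(x)$, and let $y$ be the projection of $x$ onto $\{f\le r\}$. Slater's condition holds. Hence there is $s\ge0$ such that $y$ minimizes $sf+\|\cdot-x\|^2$ on $\operatorname{dom}f$ and $s(f(y)-r)=0$.

If $s=0$, then $y\in\operatorname{Proj}_D(x)$ and $\hat f(x)\le r$, which is false. Thus $y\in P_f^{1/s}(x)$ and $f(y)=r$. By Theorem 4.1, $f$ is determined exactly when $\hat f\equiv0$. ∎

**Remark 4.3.** The identity $\operatorname{argmin}g=\bigcap_xP_g(x)$ holds for every proper function $g$. If $f$ has a minimizer, every proper $g$ with $P_g=P_f$ therefore has one too. In this case the lower bound on $g$ need not be assumed. We do not treat functions $f$ that are unbounded below.

## 5 Determination of Analytic Functions

In this section $X=\mathbb R^d$ and $f$ is real analytic, so $\hat f=f$. We call $f\in\mathcal F$ *analytically determined* if every real analytic $g\in\mathcal F$ with $P_g=P_f$ is a positive multiple of $f$. For this, a single jump is enough.

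**Theorem 5.1.** *A real analytic $f\in\mathcal F$, $f\not\equiv0$, is analytically determined if and only if some level is skipped at some point.*

*Proof.* If no level is skipped, Theorem 3.3 with $\theta_x(t)=t+t^2$ gives $P_{f+f^2}=P_f$. The function $f+f^2$ is not a multiple of $f$.

Conversely, suppose that a level is skipped at $x$, and let $g\in\mathcal F$ be analytic with $P_g=P_f$. Then $\theta_x(t)=\lambda t+\mu$ on an open interval $I\subset(0,f(x))$, with $\lambda>0$. By Sard's theorem, $I$ contains a regular value $r$ of $f$.

Let $\Omega$ be the component of $\{f>r\}$ containing $x$, and take $y\in\partial\Omega$. Since $f(y)=r$, we can use $f$ as a coordinate near $y$. Hence $y$ has an open neighbourhood $Q$ such that $f(Q)\subset I$ and all the sets $Q\cap\{f>t\}$ are connected.

Let $z\in Q$ with $f(z)<r$. For every $t<f(z)$, the points $z$ and $x$ lie in one component of $\{f>t\}$. By (a),
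$$
g(z)=\theta_z(f(z))=\theta_x(f(z))=\lambda f(z)+\mu .
$$
This identity holds on a nonempty open set, hence everywhere. Taking infima gives $\mu=0$. ∎

**Theorem 5.2.** *Let $k\ge4$ be even. The space of polynomials of degree at most $k$ on $\mathbb R^d$ has a proper algebraic subset $Z$ with the following property. If $f\notin Z$ is bounded below, then $f-\inf f$ is analytically determined if and only if $f$ is not convex.*

*Proof.* Let $E$ be the set of nonconvex polynomials $f$ in this space that are bounded below and for which $f-\inf f$ skips no level. By Lemma 2.6(i) and the Tarski–Seidenberg theorem, $E$ is semialgebraic. A semialgebraic set with empty interior lies in a proper algebraic set [3], to which we can add the constant polynomials. By Corollary 4.2 and Theorem 5.1, it therefore suffices to show that $E$ has empty interior.

Let $f\in E$, and choose $\alpha>0$ such that $F=f+\alpha\|\cdot\|^2$ is still nonconvex. Since $F$ grows superlinearly, its convex envelope is attained by finite convex combinations [7, Section X.1.5]. Take an affine function that supports the envelope at a point where the envelope is smaller than $F$. It touches $F$ at two distinct points $a$ and $b$. If its slope is $2\alpha x$, then $a,b\in P_f^\alpha(x)$.

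For $\varepsilon>0$, put
$$
f_\varepsilon(y)=f(y)+\varepsilon\|y-a\|^2\|y-b\|^2+\varepsilon\langle b-a,y\rangle,
\qquad x_\varepsilon=x+\frac{\varepsilon}{2\alpha}(b-a).
$$
Then $f_\varepsilon$ is bounded below and $P_{f_\varepsilon}^\alpha(x_\varepsilon)=\{a,b\}$. Also $f_\varepsilon(a)\ne f_\varepsilon(b)$ for all small $\varepsilon>0$. Lemma 2.6(ii) gives $f_\varepsilon\notin E$. ∎

When there are several minimizers, the exceptions must be symmetric.

**Theorem 5.3.** *Let $f\in\mathcal F$ be real analytic and not analytically determined. Then every local minimizer of $f$ is global. If $S$ is discrete, then the hyperplane reflections $\sigma$ with $f\circ\sigma=f$ generate a group that acts transitively on $S$.*

*Proof.* By Theorem 5.1, no level is skipped. If $f(x)>0$, then for each $r\in(0,f(x))$ there is $y\in P_f(x)$ with $f(y)=r$ and $\|y-x\|^2=c_f(x,r)$. This distance tends to zero as $r\uparrow f(x)$, so $x$ is not a local minimizer.

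Now let $S$ be discrete. Call distinct points $a,b\in S$ *neighbours* if $\operatorname{Proj}_S(\bar x)=\{a,b\}$ for some $\bar x$. The points with at least three nearest points in $S$ lie in countably many affine subspaces of codimension two. Any two points of $S$ can be joined by a path avoiding these subspaces, and hence by a finite chain of neighbours. It suffices to prove that $f$ is invariant under the reflection $\sigma$ exchanging two neighbours.

Choose coordinates $x=(x_1,x')$ in which these neighbours are $\pm\ell e_1$, with $\ell>0$. Let $N_\pm$ be closed balls around them, of radius at most $\ell/2$, containing no other point of $S$. Define the Lipschitz functions
$$
U_\pm(s,x)=\min_{y\in N_\pm}\big\{sf(y)+\|y\|^2-2\langle x,y\rangle\big\}.
$$
The difference $U_--U_+$ increases in $x_1$ at rate at least $2\ell$. Its zero set is therefore a Lipschitz graph $x_1=\xi(s,x')$. As $s\to\infty$, we have $U_\pm(s,x)\to\ell^2\mp2\ell x_1$ locally uniformly in $x$. Hence $\xi(s,x')\to0$ locally uniformly in $x'$.

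Every $y\in P_f^{1/s}(x)$ satisfies $sf(y)+\|y-x\|^2\le\operatorname{dist}^2(x,S)$. As $s\to\infty$ and $x\to\bar x$, such points stay bounded and accumulate only at $\pm\ell e_1$. Thus there is a set $O=(s_0,\infty)\times B'$, with $B'$ an open ball around $\bar x'$, that has the following property. For $(s,x')\in O$ and $x=(\xi(s,x'),x')$, the set $K=P_f^{1/s}(x)$ lies in $N_-\cup N_+$ and meets both balls.

Let $w(s,x')$ be the common value of $U_\pm$ on the graph. By Rademacher's theorem, $\xi$ and $w$ are differentiable at almost every point of $O$. Fix such a point and $y\in K$. The function
$$
(s,x')\mapsto sf(y)+\|y\|^2-2\xi(s,x')y_1-2\langle x',y'\rangle-w(s,x')
$$
is nonnegative and vanishes at the fixed point. Differentiating there gives
$$
f(y)=\partial_sw+2y_1\,\partial_s\xi,\qquad y'=-\tfrac12\nabla_{x'}w-y_1\nabla_{x'}\xi . \tag{6}
$$

On $K$, the coordinate $y_1$ takes both signs and never vanishes. If $\partial_s\xi\ne0$, then the level $\partial_sw$ is skipped by Lemma 2.6(ii), which is impossible. So $\partial_s\xi=0$ almost everywhere on $O$. Thus $\xi$ does not depend on $s$ there, and letting $s\to\infty$ gives $\xi=0$ on $O$.

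For almost every $(s,x')\in O$, formula (6) now shows that $f(y)$ and $y'$ are constant on $K$. Since $sf(y)+\|y-x\|^2$ is also constant on $K$, so is $y_1^2$. Hence $K=\{y,\sigma y\}$ with $f(y)=f(\sigma y)$.

The optimality condition $x=y+\frac s2\nabla f(y)$ gives $\partial_1f(y)\ne0$ and
$$
s=-\frac{2y_1}{\partial_1f(y)},\qquad x'=y'+\frac s2\nabla_{y'}f(y).
$$
These formulas define a smooth map from $\{\partial_1f\ne0\}$ to $\mathbb R^d$. The image of $\{f=f\circ\sigma\}\cap\{\partial_1f\ne0\}$ under this map contains almost all of $O$. Therefore $\{f=f\circ\sigma\}$ has positive measure, and analyticity gives $f=f\circ\sigma$. ∎

## 6 Examples

**Example 6.1 (Sparsity penalties).** Let $d\ge2$, and let $p:[0,\infty)\to[0,\infty)$ be concave and strictly increasing, with $p(0)=0$. Then
$$
f(y)=\sum_{i=1}^dp(|y_i|)
$$
is determined if and only if $p$ is not linear. This covers $p(t)=t^q$ with $0<q<1$, $p(t)=\log(1+t)$ and $p(t)=t/(1+t)$.

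The linear case is Corollary 4.2, so let $p$ be nonlinear. We first fix $R>0$ and show that, for large $t$, all nonzero points of $P_{p(|\cdot|)}(t)$ exceed $R$. These points lie in $(0,t]$. By concavity and nonlinearity, there is $z>R$ with $p(z)/z<p(R)/R$. Suppose that $t>z$ and that $y\in(0,R]$ is a proximal point with weight $\alpha$. Comparing $y$ with $0$ and with $z$ gives
$$
2\alpha t\ge\frac{p(y)}y\ge\frac{p(R)}R,\qquad 2\alpha(t-z)\le\frac{p(z)-p(y)}{z-y}\le\frac{p(z)}z .
$$
These inequalities are incompatible for large $t$.

Let $L=\sup p$ and $0<r<dL$. Let $j_0\le d$ be the least positive integer with $j_0L>r$, and choose $R$ with $j_0p(R)>r$. Take $x=(t,\dots,t)$ with $t$ large, so that $f(x)>r$. A point of $P_f(x)$ with $j\ge1$ nonzero coordinates has its value in $(jp(R),jL)$. None of these intervals contains $r$, so $r$ is skipped at $x$.

The intersection of $\{f>r\}$ with the nonnegative orthant is connected. Hence sign changes of the coordinates permute the components of $\{f>r\}$ transitively, and $r$ is skipped in each of them. Since $\{f>0\}=\mathbb R^d\setminus\{0\}$ is connected, Theorem 4.1 applies.

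**Example 6.2 (Finite domains).** Let $D\subset\mathbb R^d$ be finite and not contained in a line. Every $f\in\mathcal F$ with domain $D$ and pairwise distinct values on $D$ is determined.

Here $\hat f(x)=\min f(\operatorname{Proj}_D(x))$, and levels outside $f(D)$ are always skipped. Let $r=f(y)$ with $y\in D$, and let $C$ be the closed Voronoi cell of $y$. Its complement is a union of open half-spaces whose normals are not all parallel, so it is connected. For $r=0$, this complement is $\{\hat f>0\}$.

For $r>0$, a component $\Omega$ of $\{\hat f>r\}$ is a proper subset of $\mathbb R^d\setminus C$, because it omits the minimizer. So $\Omega$ has a boundary point $x\notin C$, and $\hat f(x)\le r$. Some $z\in D$ then satisfies $f(z)<f(y)$ and $\|z-x\|<\|y-x\|$. Consequently $y\notin P_f(x')$ for $x'\in\Omega$ near $x$, and $r$ is skipped at $x'$.

**Example 6.3 (Rank).** Let $f$ be the rank on $\mathbb R^{m\times n}$, $m<n$, with the Frobenius norm. The functions $g\in\mathcal F$ with $P_g=P_f$ are exactly the functions $\theta\circ\operatorname{rank}$, where $0=\theta(0)<\theta(1)<\dots<\theta(m)$ is a convex sequence.

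For $r<m$, the complement of $\{f>r\}$ is algebraic of codimension at least two, so $\{f>r\}$ is connected. Condition (a) of Theorem 3.3 therefore gives a single function $\theta$. At a matrix $x$ whose singular values all equal $1$, we have $V_f(x,c)=\max\{m-c,0\}$. Thus (c) forces $\theta$ to be convex.

Conversely, $P_f(x)$ contains all truncated singular value decompositions of $x$, so no integer level is skipped. The piecewise affine interpolation of the sequence then satisfies (a)–(d).

**Example 6.4 (Symmetric wells).** The symmetric alternative in Theorem 5.3 does occur. Let $f(y)=\sum_i(y_i^2-1)^2$. After choosing the signs of the $y_i$ optimally and setting $u_i=y_i^2$, the proximal problem becomes
$$
\min_{u\ge0}\ \sum_i\Big[(u_i-1)^2+\alpha\big(u_i-2|x_i|\sqrt{u_i}\big)\Big].
$$
This problem is strictly convex, so its solution depends continuously on $\alpha$. The corresponding value of $f$ runs from $0$ to $f(x)$, and no level is skipped. Hence $P_{f+f^2}=P_f$.

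By contrast, $(y^2-1)^2+\varepsilon y$ has a nonglobal local minimizer for small $\varepsilon\ne0$. By Theorem 5.3, its operator determines it among analytic functions, up to a positive affine map.
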